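\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Minimax Rate of Every Bounded $f$-Divergence between Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubenstein et al.\ estimate the $f$-divergence between a prior and a mixture with known components, such as the aggregate posterior of an autoencoder, by plugging in an empirical mixture.
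We determine how accurately this can be done by any method.
For every bounded $f$-divergence we give an explicit formula for the minimax risk over encoders of size $K$, exact up to absolute constants.
It involves only the first and third differences of $s\mapsto f(s^2)$, and it also covers the case of two unknown mixtures.
The formula is new even for distributions on $K$ letters, where sharp rates were known for a few individual divergences.
The optimal estimator gives the mixture components random complex weights, and needs $K/\log K$ samples where the plug-in needs $K$.
We extend the method to non-commuting components, obtaining the minimax rate for the trace distance and near-optimal rates for the associated quantum $f$-divergences.
\end{abstract}

\section{Introduction and related literature}

Many learning problems require comparing distributions that are known only through samples.
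The $f$-divergences are the standard family of measures for such comparisons.
They include the Total Variation (TV), squared Hellinger ($\mathrm H^2$), Jensen-Shannon (JS), Kullback-Leibler (KL) and $\alpha$-divergences.

Rubenstein, Bousquet, Djolonga, Riquelme and Tolstikhin \cite{ram} pointed out that in representation learning the problem has additional structure.
The distribution of interest is a mixture $Q_Z=\int Q_{Z|x}\,dQ_X(x)$ in which the \emph{encoder} $Q_{Z|X}$ is known and the data distribution $Q_X$ is sampled.
Their Random Mixture (RAM) estimator of $D_f(Q_Z\|P_Z)$ replaces $Q_Z$ by $\frac1N\sum_iQ_{Z|X_i}$.
They bound its bias and fluctuations for a list of divergences, with constants that may be exponential in the dimension.
This leaves open how many samples the problem really requires, how that number depends on $f$, and whether RAM is the right estimator.
For entropy under Gaussian noise, Goldfeld et al.\ \cite{goldfeld} showed that some exponential dependence on the dimension is unavoidable.

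When the encoder is the identity on $K$ letters, the problem is that of estimating a divergence between discrete distributions.
Following the work on entropy \cite{vv,wy,jvhw}, sharp rates were found for TV \cite{jhw}, for KL under a likelihood ratio bound \cite{hjw,bu}, and for $\mathrm H^2$ and $\chi^2$ \cite{hjw}.
Each of these uses a polynomial approximation and a lower bound designed for the divergence in question.
Results for general additive functionals impose conditions on derivatives \cite{fs}, compete with the plug-in estimator \cite{ho}, or express the risk through an optimization over pairs of priors \cite{pw}.
To our knowledge, no explicit rate was known for general $f$, even on a finite alphabet.

{\bf Our main contribution} is such a rate.
We measure an encoder by the integral $K$ of its upper envelope.
For every bounded $f$-divergence, we show that the minimax risk with a known prior is
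\[
\omega_1\Big(f,\frac1{\sqrt N}\Big)+\omega_3\Big(f,\sqrt{\frac{K}{N\log K}}\Big)
\]
up to constants that depend on nothing, not even on $f$.
Here $\omega_1$ and $\omega_3$ are the elementary moduli in Definition~\ref{def:mod}.
If the second distribution is also an unknown mixture, one adds the same expression with the roles exchanged.
The result holds for all $N\ge K/\log K$, and below this threshold consistent estimation is impossible.
We also treat mixtures of density matrices, where the divergence no longer splits into a sum over points.

Several ingredients come from earlier work.
Unbiased estimation of a smooth approximant, with a lower bound from the dual pair of priors, goes back to \cite{lns,cl} and underlies the discrete results above.
Our complex weights are a Poisson analogue of Stefanski's imaginary Gaussian noise \cite{stef}, and Lemma~\ref{lem:jb} is a weighted form of the classical Jackson and Bernstein theorems.
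What makes a general answer possible is to approximate by \emph{band-limited functions of the square roots of the densities}.
A single kernel then produces both the estimator and the hard instances.
The two bounds use bandwidths that differ by a constant factor, and the homogeneity of $f$-divergences closes this gap.

Section~\ref{sec:main} presents the estimator and the minimax theorem.
Section~\ref{sec:matrix} treats non-commuting mixtures, Section~\ref{sec:app} gives applications, and Section~\ref{sec:conc} concludes.
Full proofs are in the appendices.

\section{Complex random mixture estimator and minimax results}\label{sec:main}

An encoder is a jointly measurable family of probability densities $q(z|x)$ with respect to a measure $dz$ on $\Z$.
We observe independent samples $X_1,\dots,X_N\sim Q_X$ and $Y_1,\dots,Y_M\sim P_X$, and write $Q_Z$ and $P_Z$ for the two mixtures.
The value $M=\infty$ means that $P_X$ is given.

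\begin{definition}[Size]
An encoder has size at most $K$ if there is a measurable $\bar q$ with $q(z|x)\le\bar q(z)$ for all $x,z$ and $\int\bar q(z)\,dz\le K$.
\end{definition}

This is the Shtarkov sum of the family \cite{sht}.
The identity on $K$ letters has size $K$.
Sizes are subadditive under unions of families.
The model therefore covers two different encoders, and it covers the arbitrary known prior of \cite{ram} at the cost of increasing $K$ by one.
Throughout, $K\ge3$ is an integer.

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and let $D_f(Q\|P)=\int pf(q/p)$ with the usual conventions at zero.
The largest value of $D_f$ is $\|f\|:=f(0)+f'(\infty)$, where $f(0)=\lim_{x\downarrow0}f(x)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$.
We assume that the divergence is \emph{bounded}, meaning $\|f\|<\infty$.
With $f^*(x)=xf(1/x)$ we have $D_f(Q\|P)=D_{f^*}(P\|Q)$.
Our goal is to find
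\[
\mathcal R_f(K,N,M):=\sup_{\text{encoders of size}\,\le K}\ \inf_{\hat D}\ \sup_{Q_X,P_X}\big(\E|\hat D-D_f(Q_Z\|P_Z)|^2\big)^{1/2}.
\]

\subsection{The minimax rate}

Write $\Delta_hF(s)=F(s+h)-F(s)$, so that $\Delta_h^3F(s)=F(s+3h)-3F(s+2h)+3F(s+h)-F(s)$.

\begin{definition}[Moduli]\label{def:mod}
Let $F(s)=f(s^2)-f(0)-f'(\infty)s^2$ for $s\in\R$. For $r\in\{1,3\}$ and $\delta>0$, set
\[
\omega_r(f,\delta)=\sup_{s,h\in\R}\frac{|\Delta_h^rF(s)|}{1+s^2+h^2/\delta^2},\qquad
\Psi_f(K,N)=\omega_1\Big(f,\frac1{\sqrt N}\Big)+\omega_3\Big(f,\sqrt{\frac K{N\log K}}\Big),
\]
and $\Psi_f(K,\infty)=0$.
\end{definition}

\begin{theorem}[Minimax rate]\label{thm:main}
There are absolute constants $c,C>0$ such that for every bounded $f$-divergence, every $K\ge3$ and all $N,M\ge K/\log K$, including $M=\infty$,
\[
c\big(\Psi_f(K,N)+\Psi_{f^*}(K,M)\big)\ \le\ \mathcal R_f(K,N,M)\ \le\ C\big(\Psi_f(K,N)+\Psi_{f^*}(K,M)\big).
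\]
The lower bound already holds for the identity encoder on $K$ letters.
\end{theorem}

This follows from Theorems~\ref{thm:upper} and \ref{thm:lower} below.
Table~\ref{tab} evaluates the formula for the bounded divergences studied in \cite{ram}.
The calculations are in Appendix~\ref{app:mod}.

\begin{table}[h]
\centering
\caption{Minimax risk, with $\eps=\sqrt{K/(N\log K)}\le1$. Add $N^{-1/2}$ to each entry. Constants in the table may depend on $\alpha$ and $\beta$.}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\toprule
 & TV & $\mathrm H^2$ & JS & $D_{f_\beta}$ & $D_{f_\beta}$ & $D_{f_\alpha}$\\
 & & & & $\scriptstyle 0<\beta<1$ & $\scriptstyle 1<\beta<\infty$ & $\scriptstyle -1<\alpha<1$\\
\midrule
Known prior ($M=\infty$) & $\eps$ & $\eps$ & $\eps^2$ & $\eps^{2\beta}$ & $\eps^2$ & $\eps^{1+\alpha}$\\
Two samples ($M=N$) & $\eps$ & $\eps$ & $\eps^2$ & $\eps^{2\beta}$ & $\eps^2$ & $\eps^{1-|\alpha|}$\\
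\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:cons}
Fix a bounded $f$-divergence with $f$ not affine, and let $K\to\infty$.
Then $\mathcal R_f(K,N,M)\to0$ if and only if $\min(N,M)\log K/K\to\infty$.
In contrast, the worst-case error of RAM tends to the largest possible value $\|f\|$ whenever $N=o(K)$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\subsection{Attaining the rate with CRAM}

Put $\mu(dz)=\bar q(z)\,dz$ and $a_x(z)=q(z|x)/\bar q(z)$.
From now on $q=\E a_{X_1}$ and $p=\E a_{Y_1}$ denote the densities of $Q_Z$ and $P_Z$ with respect to $\mu$. We have
\begin{equation}\label{eq:norm}
0\le a_x\le1,\qquad \int a_x\,d\mu=1,\qquad \mu(\Z)\le K.
\end{equation}
For $u\in\R^2$ let $\Phi(u)=u_2^2F(u_1/u_2)$, with $\Phi(u_1,0)=0$.
This function is continuous, even in each variable, homogeneous of degree two, and zero on both axes. Moreover
\begin{equation}\label{eq:rep}
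D_f(Q_Z\|P_Z)=\|f\|+\int\Phi(\sqrt q,\sqrt p)\,d\mu .
\end{equation}

\paragraph{The weights.}
Let $W=2e^{i\Theta}$, where $\Theta$ has density $(1+\cos\theta)/2\pi$ on $[-\pi,\pi]$.
Then $\E W=1$ and $\E W^j=0$ for all $j\ge2$.
Draw copies $W_i,W_i'$ of $W$ and counts $N'\sim\Poi(N/2)$, $M'\sim\Poi(M/2)$, all independent, and form
\[
\tilde q=\frac2N\sum_{i\le N'}W_i\,a_{X_i},\qquad \tilde p=\frac2M\sum_{i\le M'}W'_i\,a_{Y_i}.
\]
In the analysis we extend the samples to infinite sequences, so these sums are always defined.
The bias of RAM is a Jensen gap.
With these weights the gap vanishes for entire functions.

\begin{proposition}\label{prop:unb}
Let $A_1,A_2,\dots$ be i.i.d.\ bounded vectors in $\C^m$, independent of $N'$ and the weights, and let $\tilde A=\frac2N\sum_{i\le N'}W_iA_i$.
Then $\E g(\tilde A)=g(\E A_1)$ for every entire function $g$ of at most exponential growth.
\end{proposition}

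\begin{proof}
For every complex linear form $\ell$,
\[
\E e^{\ell(\tilde A)}=\exp\Big(\frac N2\,\E\big[e^{2W\ell(A_1)/N}-1\big]\Big)=e^{\ell(\E A_1)}.
\]
Comparing Taylor coefficients in $\ell$ proves the claim for monomials.
By Cauchy's estimates, the Taylor series of $g$ with absolute values also has at most exponential growth.
Since $|\tilde A|$ is at most a constant times $N'$, Fubini's theorem applies.
\end{proof}

\paragraph{The approximant.}
The \emph{spectrum} of a function is the support of its distributional Fourier transform.
Fix a real even Schwartz function $k$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$, normalized so that $\int k=1$. Put
\[
\kappa(y)=3k(y)-\tfrac32k(y/2)+\tfrac13k(y/3),\qquad \kappa_T(y)=T\kappa(Ty),\qquad k_T(y)=Tk(Ty).
\]
Let $\Phi_t$ be $\Phi$ convolved with $\kappa_{t\sqrt N}$ in the first variable and with $\kappa_{t\sqrt M}$ in the second.
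With $\tau=\max(1,c_0\sqrt{\log K})$ for a small absolute constant $c_0$, and $\sinc y=(\sin y)/y$, define
\[
G=\Phi_1+\chi\cdot(\Phi_\tau-\Phi_1),\qquad \chi(u)=\sinc(K^{1/4}u_1)\,\sinc(K^{1/4}u_2).
\]
The factor $\chi$ restricts the higher bandwidth to points where both densities are small.
Since $G$ is entire and even in each variable, $G(u)=g(u_1^2,u_2^2)$ for an entire function $g$.
The {\bf Complex Random Mixture estimator (CRAM)} is
\begin{equation}\label{eq:cram}
\hat D=\|f\|+\re\int g(\tilde q,\tilde p)\,d\mu ,
\end{equation}
except that $\hat D=0$ if $N'>N$ or $M'>M$.
When $M=\infty$, we set $\tilde p=p$ and omit the convolution in the second variable, which then remains real.

\begin{theorem}[Risk of CRAM]\label{thm:upper}
For every encoder of size at most $K$, all $Q_X,P_X$ and all $N,M\ge K/\log K$,
\[
\big(\E|\hat D-D_f(Q_Z\|P_Z)|^2\big)^{1/2}\le C\big(\Psi_f(K,N)+\Psi_{f^*}(K,M)\big).
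\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:upper})]
By Proposition~\ref{prop:unb}, the bias comes from $\Phi-G$, which is controlled by third differences.
At every $z$, the complex number $\sqrt{\tilde q}$ lies within a sub-Gaussian multiple of $N^{-1/2}$ of $\sqrt q$.
A bandwidth $t\sqrt N$ therefore costs a factor $e^{O(t^2)}$ in variance.
This factor is constant for $\Phi_1$.
For $G-\Phi_1$ it is a small power of $K$, which the cutoff $\chi$ absorbs.
The Poisson Poincar\'e inequality handles the dependence between different $z$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge K/\log K$.
Suppose that for each distribution $P$ on $K$ letters there is an estimator, using $N$ samples from $Q$, whose mean absolute error for $D_f(Q\|P)$ is at most $R$ for all $Q$.
Then $R\ge c\,\Psi_f(K,N)$.
\end{theorem}

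\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
A two-point argument gives the $\omega_1$ term.
For the $\omega_3$ term, perturb the square roots of the letter probabilities independently, using either the positive or the negative part of the signed measure $\delta_0-\kappa_T$.
This measure has a spectral gap, so the two priors are indistinguishable when $T\ge C\sqrt{N\log K}$.
It follows that the smoothing error of $\Phi$ is $O(R/K)$ near the origin.
Homogeneity turns this into a bound for $F$ at every location and bandwidth, and an inverse theorem then bounds the third differences.
\end{proof}

An estimator that knows $P$ can simulate samples from it, so $\mathcal R_f(K,N,M)\ge c\Psi_f(K,N)$ for every $M$.
Exchanging the two distributions gives $\mathcal R_f(K,N,M)\ge c\Psi_{f^*}(K,M)$.
Together with Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}.

\subsection{Discussion: assumptions and summary}

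We assume nothing about the data distributions, the smoothness of the densities or their ratio.
The dimension of $\Z$ enters only through $K$.
Boundedness of the divergence is necessary for a finite minimax risk, since otherwise $D_f$ takes the value $+\infty$.
Section~\ref{sec:app} treats KL under a ratio bound.

The upper bound holds for each encoder, whereas the lower bound concerns the hardest encoder of a given size.
A particular encoder may be easier.
The results describe statistical error and take the integral in \eqref{eq:cram} to be evaluated exactly.
As with RAM, it can be approximated by importance sampling, whose cost we do not analyse.

In summary, for every $f$, mixtures of size $K$ are in the worst case as hard as distributions on $K$ letters, up to an absolute constant, and one construction is optimal for all of them.

\section{Non-commuting mixtures}\label{sec:matrix}

Now let the components be $d\times d$ density matrices, that is, positive semidefinite matrices of trace one.
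We observe $N$ i.i.d.\ matrices with mean $\rho$ and, independently, $N$ with mean $\sigma$.
For example, if the components are $xx^*$ for unit feature vectors $x$, then $\rho$ and $\sigma$ are the second-moment matrices of two arbitrary distributions on the sphere.
Divergences between such matrices are studied in \cite{bach}.
The spectrum of a single covariance matrix can be learned from $o(d)$ samples when the data are linear images of independent coordinates \cite{kv}.
We make no such assumption, and our target also depends on the relative position of the two eigenbases.
The matrices themselves are observed, so this is not the model in which copies of a quantum state are measured.

We use the quantum $f$-divergence of Hirche and Tomamichel \cite{ht}, which builds on Frenkel's formula for relative entropy \cite{frenkel}:
\begin{equation}\label{eq:ht}
D_f(\rho\|\sigma)=\frac12\int_0^\infty\big(\|\rho-\gamma\sigma\|_1-|1-\gamma|\big)\,f''(d\gamma).
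\end{equation}
It is the classical divergence when $\rho$ and $\sigma$ commute, and TV corresponds to the trace distance.

\begin{theorem}[Non-commuting mixtures]\label{thm:matrix}
Let $\theta>0$, $d\ge3$ and $d/\log d\le N\le d^{2-\theta}$.
Put $\eps=\sqrt{d/(N\log d)}$ and $J=\lceil\log_2(1/\eps)\rceil$.
For every bounded $f$-divergence there is an estimator of $D_f(\rho\|\sigma)$ whose root mean squared error is, for all laws of the components, at most
\[
C_\theta\,\eps^2\Big(\|f\|+\sum_{j=0}^J4^j\big[\omega_3(f,2^{-j})+\omega_3(f^*,2^{-j})\big]\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:matrix})]
We split $f$ into frequency bands.
Each band is an integral over $y$ of the trace of the negative part of $y\sigma/(1-y^2)-\rho/y$.
This matrix has positive semidefinite imaginary part when $\im y>0$.
After averaging over a small multiple of the identity, a shift of contours extends the integral to an entire function of $(\rho,\sigma)$.
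Proposition~\ref{prop:unb} then applies.
\end{proof}

Diagonal components give the lower bound of Theorem~\ref{thm:main} with $K=d$.
The sum above is geometric for TV, $\mathrm H^2$, $D_{f_\alpha}$, and $D_{f_\beta}$ with $\beta<1$.
For these divergences the second row of Table~\ref{tab} therefore remains the exact rate in the stated range of $N$.
In particular, the minimax risk for the trace distance is of order $\sqrt{d/(N\log d)}$.
Since $\omega_3(f,\delta)/\delta^2$ is nonincreasing in $\delta$, for any other fixed $f$ the bounds differ by a factor of at most $O(\log(2/\eps))$.

\section{Applications: Gaussian encoders and KL estimation}\label{sec:app}

\paragraph{Gaussian encoders.}
The Gaussian encoders considered in \cite{ram} have means in a ball of radius $r$ and diagonal variances in $[v,1]$.
They admit the integrable envelope $(2\pi v)^{-d/2}\exp(-(|z|-r)_+^2/2)$, so Theorem~\ref{thm:upper} applies.
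Incidentally, \eqref{eq:norm} gives
\[
\E\chi^2(Q_{Z|X}\|Q_Z)=\int\frac{\E a_X^2}{q}\,d\mu-1\le K-1,
\]
which confirms the finiteness conjectured in \cite[Section~2.3]{ram}.

For the encoder $\mathcal N(x,s^2I_d)$ with $x\in[-1,1]^d$, the envelope has integral $(1+2/(s\sqrt{2\pi}))^d$.
This gives the correct threshold for that particular encoder.

\begin{corollary}\label{cor:gauss}
Fix $d$ and a divergence in Table~\ref{tab}, take $M=N$, and let $s\to0$.
Uniformly consistent estimation for this encoder is possible if and only if $Ns^d\log(1/s)\to\infty$.
\end{corollary}

The proof, in Appendix~\ref{app:cor}, reduces to a discrete alphabet in the manner of \cite{goldfeld}.

\paragraph{KL estimation.}
If $q\le Bp$ for a known $B\ge2$, we may replace $x\log x$ by its affine continuation beyond $B$.
The resulting divergence is bounded.
Because the constant in Theorem~\ref{thm:upper} does not depend on $f$, Appendix~\ref{app:mod} gives the risk bound
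\begin{equation}\label{eq:kl}
C\Big(\frac K{N\log K}+\frac{\log B}{\sqrt N}+\frac{BK}{M\log K}+\sqrt{\frac BM}\Big).
\end{equation}
This extends the finite-alphabet rate of \cite{hjw,bu} to every encoder of size $K$.

\section{Conclusion}\label{sec:conc}

We found the minimax risk of every bounded $f$-divergence between mixtures of size $K$, and an estimator that attains it.
Two questions remain open.
The first is to find the rate for each individual encoder and each $f$.
The second is whether the logarithmic gap in Theorem~\ref{thm:matrix} reflects a real cost of non-commutativity.

\appendix

\section{Moduli of the divergences considered in this paper}\label{app:mod}

\paragraph{General properties.}
By homogeneity and continuity, differences of $\Phi$ in the first variable satisfy
\begin{equation}\label{eq:diff}
|\Delta^r_h\Phi(u)|\le\omega_r(f,\delta)\,(|u|^2+h^2/\delta^2),
\end{equation}
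and $\omega_r(f,\delta)$ is the best such constant.
The same holds in the second variable with $f^*$.
Uniform continuity of $\Phi$ on bounded sets shows that $\omega_r(f,\delta)\to0$ as $\delta\to0$.
For $\delta\le1$ we have $\omega_3(f,\delta)\ge\delta^2\omega_3(f,1)$.
The right side is positive unless $F$ is a quadratic polynomial, that is, unless $f$ is affine.

Let $\varrho\ge|u|+|h|$. Splitting $h$ into $\lceil\sqrt N|h|/\varrho\rceil$ equal steps and applying \eqref{eq:diff} to each gives
\begin{equation}\label{eq:chain}
|\Phi(u_1+h,u_2)-\Phi(u)|\le2\,\omega_1(f,N^{-1/2})\,\big(\varrho^2+\varrho\sqrt N|h|\big).
\end{equation}
Since $\Phi(0,1)-\Phi(1,1)=\|f\|$, it follows that
\begin{equation}\label{eq:par}
\|f\|/\sqrt N\le12\,\omega_1(f,N^{-1/2}).
\end{equation}

\paragraph{Smooth examples.}
Here constants may depend on $\alpha$ and $\beta$.
In the parametrization of \cite{ram}, the second derivatives and their associated exponents $b$ are:
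\[
\begin{array}{c|cccc}
 &\mathrm H^2&\mathrm{JS}&D_{f_\beta}&D_{f_\alpha}\\\hline
f''(x)&\frac12x^{-3/2}&\frac1{x(1+x)}&\beta x^{\beta-2}(1+x^\beta)^{1/\beta-2}&x^{(\alpha-3)/2}\\
b&1&2&2\min(\beta,1)&1+\alpha
\end{array}
\]
The first three divergences are symmetric, and exchanging the arguments of the last replaces $\alpha$ by $-\alpha$.
In each case $f''(x)+x|f'''(x)|\le C(x^{b/2-2}+x^{-1})$.

We claim that $|\Delta^3_hF(s)|\le C(|h|^b+h^2)$.
For $|s|\ge4|h|$ this follows from $F'''(s)=12sf''(s^2)+8s^3f'''(s^2)$.
For $|s|<4|h|$, put $y=49h^2$.
On $[0,y]$ the function $f$ is within $\int_0^yxf''(x)\,dx$ of its tangent at $y$, and an affine function contributes nothing to $\Delta_h^3F$.
This proves the claim, so $\omega_3(f,\delta)\le C\delta^b$ for $\delta\le1$.

The reverse inequality was shown above for $b=2$.
For $b<2$ we have $f''(x)\ge cx^{b/2-2}$ on $(0,4]$, and so
\[
\Delta_\delta^3F(-\delta)=f(4\delta^2)-4f(\delta^2)+3f(0)=\int_0^{4\delta^2}\min(3x,4\delta^2-x)f''(x)\,dx\ge c\delta^b.
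\]
Finally, $|F'(s)|=2|s|\int_{s^2}^\infty f''\le C(|s|^{\min(b,1)-1}+|s|)$, whence $\omega_1(f,\delta)\le C\delta^{\min(b,1)}$.
Together with \eqref{eq:par} and $\eps\ge N^{-1/2}$, this gives $\Psi_f(K,N)\asymp\eps^b+N^{-1/2}$.

\paragraph{Total Variation.}
Here $F(s)=-\min(s^2,1)$ is Lipschitz, so both moduli are $O(\delta)$.
Also $|\Delta_\delta^3F(1-\delta)|\ge\delta$ for $\delta\le1$.
Hence $\Psi_f(K,N)\asymp\eps$.

\paragraph{Truncated KL.}
Here $F(s)=BF_0(s/\sqrt B)$, where $F_0(s)=s^2\log s^2-s^2$ for $|s|\le1$ and $F_0(s)=-1$ otherwise.
The function $F_0$ differs from the $F$ of JS by a function with Lipschitz derivative, so $|\Delta_h^3F|\le Ch^2$.
Also $|F'(s)|\le C(1+|s|)\log B$.
Thus $\omega_3(f,\delta)\le C\delta^2$ and $\omega_1(f,\delta)\le C\delta\log B$.

The function associated with $f^*$ is $F_0^*(s\sqrt B)$, where $F_0^*(s)=-s^2$ for $|s|\le1$ and $F_0^*(s)=-1-\log s^2$ otherwise.
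Its first derivative is bounded by $C\sqrt B$ and is $CB$-Lipschitz.
Thus $\omega_3(f^*,\delta)\le CB\delta^2$ and $\omega_1(f^*,\delta)\le C\sqrt B\delta$.
This proves \eqref{eq:kl}.

\section{Proofs}

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Band-limited approximation}

The Fourier transform of $\kappa$ is supported in $[-1,1]$ and equals $1$ on $[-\frac16,\frac16]$. By construction,
\begin{equation}\label{eq:jack}
F*\kappa_T-F=\int\Delta^3_{y/T}F\;k(y)\,dy .
\end{equation}

\begin{lemma}\label{lem:bern}
Let $H$ be continuous with spectrum in $[-T,T]$.
Fix $s\in\R$ and suppose that $|H(s+y)|\le b(1+T|y|)^{10}$ for all real $y$.
Then $H$ extends to an entire function, and
\[
|H^{(j)}(s+\zeta)|\le C\,b\,T^je^{CT|\zeta|}\qquad(\zeta\in\C,\ 0\le j\le3).
\]
The same holds for partial derivatives in two variables, for spectrum in $[-T_1,T_1]\times[-T_2,T_2]$, with $T|y|$ replaced by $T_1|y_1|+T_2|y_2|$ and likewise for $\zeta$.
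\end{lemma}

\begin{proof}
We have $H(s+\zeta)=\int H(s+y)k_{3T}(\zeta-y)\,dy$.
Differentiate and use the Paley-Wiener bound $|k^{(j)}(y+i\eta)|\le C(1+|y|)^{-12}e^{|\eta|}$.
In two variables use the product kernel.
\end{proof}

\begin{lemma}\label{lem:jb}
Let $0<\delta\le1$, $F_T=F*\kappa_T$ and $w_T(s)=1+s^2+(\delta T)^{-2}$.
\begin{enumerate}
\item[(i)] For all $T>0$, $|F-F_T|\le C\omega_3(f,\delta)\,w_T$.
\item[(ii)] If $|F-F_T|\le Aw_T$ for all $T>0$, then $|F_T'''|\le CAT^3w_T$ for all $T>0$, and $\omega_3(f,\delta)\le CA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from \eqref{eq:jack}.

For (ii), note that $w_{T/2}\le4w_T$ and $w_T(s+y)\le2w_T(s)(1+T|y|)^2$.
The function $F_T-F_{T/2}$ has spectrum in $[-T,T]$ and is bounded by $5Aw_T$.
By Lemma~\ref{lem:bern}, its third derivative is at most $CAT^3w_T$.
Since $F(s)=O(1+s^2)$, we have $F_T'''\to0$ pointwise as $T\to0$.
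Summing over the bandwidths $2^{-j}T$ gives
\[
|F_T'''|\le CAT^3w_T\sum_{j\ge0}8^{-j}4^j .
\]
Now take $T=1/|h|$ and write $F=(F-F_T)+F_T$.
The third difference of each term is at most $CAw_T(s)=CA(1+s^2+h^2/\delta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The construction is symmetric in the two samples, so assume $N\le M$.
For $h\in\C^2$ put $\|h\|=\sqrt N|h_1|+\sqrt M|h_2|$.
If $M=\infty$, only displacements with $h_2=0$ occur, and all terms concerning the second sample are omitted.

We use the Poisson Poincar\'e inequality \cite[Theorem~18.7]{lp}.
It states that a square-integrable functional $S$ of a Poisson process with intensity $\nu$ satisfies $\Var S\le\E\int|D_xS|^2\,\nu(dx)$, where $D_xS$ is the change in $S$ caused by adding the point $x$.
For complex $S$ we write $\Var S=\E|S-\E S|^2$ and apply the inequality to the real and imaginary parts.

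\begin{lemma}\label{lem:var}
Let $t\ge1$.
Let $H(u)=\eta(u_1^2,u_2^2)$ be continuous with at most quadratic growth on $\R^2$, and with spectrum in $[-t\sqrt N,t\sqrt N]\times[-t\sqrt M,t\sqrt M]$.
With $u=(\sqrt{q(z)},\sqrt{p(z)})$, define
\[
b(z)=\sup_{h\in\R^2}\frac{|H(u+h)-H(u)|}{(1+\|h\|)^2},
\]
and let $b'(z)$ be the same supremum restricted to $h_1=0$.
Then $S=\int\eta(\tilde q,\tilde p)\,d\mu$ has mean $\int H(\sqrt q,\sqrt p)\,d\mu$, and
\[
\Var S\le Ce^{Ct^2}\int\big[\min(1,Nq)\,b^2+\min(1,Mp)\,b'^2\big]\,d\mu .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bern} and evenness, $\eta$ is entire with at most exponential growth.
Since $\mu$ is finite, $|\tilde q|\le4N'/N$ and $|\tilde p|\le4M'/M$, the variable $S$ is square integrable.
Proposition~\ref{prop:unb} gives its mean.
It also shows that the conditional mean of $S$ given the second weighted sample is $\int\eta(q,\tilde p)\,d\mu$.

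\emph{Localization.}
Fix $z$ and take square roots with nonnegative real part.
Let $\mathcal U$ be the set of points $\zeta=(\sqrt{\tilde q+v},\sqrt{\tilde p})$ with $v\in\C$, $|v|\le4/N$.
Put $\xi=\sup_{\zeta\in\mathcal U}\|\zeta-u\|$.

The variable $\tilde q-q$ is a centred compound Poisson sum with jumps of modulus at most $4/N$.
Its variance is at most $8q/N$, because $a_x^2\le a_x$.
Bernstein's inequality gives
\[
\Prob(|\tilde q-q|>y)\le4\exp\big(-cN\min(y^2/q,\,y)\big).
\]
Since $\re\zeta_1\ge0$, we have $|\zeta_1+u_1|\ge\max(u_1,|\zeta_1-u_1|)$.
Hence $\sqrt N|\zeta_1-u_1|>s\ge3$ forces $|\tilde q-q|>\frac12\max(s\sqrt{q/N},\,s^2/N)$.
The second coordinate is treated in the same way.
Therefore $\Prob(\xi>s)\le Ce^{-cs^2}$, and $\E e^{Ct(1+\xi)}\le C'e^{C't^2}$.

\emph{The derivative.}
Apply Lemma~\ref{lem:bern} to $H-H(u)$. For $j=1,2$ and all $\zeta$ it gives
\[
|\partial_1^jH(\zeta)|\le Cb\,(t\sqrt N)^je^{Ct\|\zeta-u\|}.
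\]
Now $\partial_1\eta(\zeta_1^2,\zeta_2^2)=\partial_1H(\zeta)/(2\zeta_1)$.
If $\sqrt N|\zeta_1|\ge1$ we use $j=1$.
Otherwise we use $j=2$ and $\partial_1H(0,\zeta_2)=0$.
In both cases, for $\zeta\in\mathcal U$,
\[
|\partial_1\eta(\zeta_1^2,\zeta_2^2)|\le\frac{CbN\,e^{Ct(1+\xi)}}{\max(1,\sqrt N|\zeta_1|)} .
\]
Let $L(z)$ be the supremum of the left side over $\mathcal U$.
Since $\sqrt{Nq}\le\sqrt N|\zeta_1|+\xi$, we obtain
\begin{equation}\label{eq:L}
\frac qN\,\E L^2\le Ce^{Ct^2}\min(1,Nq)\,b^2 .
\end{equation}

\emph{The variance.}
Adding a weighted point at $x$ to the first sample changes $S$ by at most $\frac4N\int a_xL\,d\mu$.
As $a_x\,d\mu$ is a probability measure, the square of this is at most $16N^{-2}\int a_xL^2\,d\mu$.
The first process has total intensity $N/2$.
By the Poincar\'e inequality, the expected conditional variance of $S$ is at most $\frac8N\int q\,\E L^2\,d\mu$, and \eqref{eq:L} gives the first term of the claim.

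It remains to bound the variance of $\int\eta(q,\tilde p)\,d\mu$.
The same argument in the second variable, with the first held at $u_1$, gives the second term.
\end{proof}

Write $\Psi=\Psi_f(K,N)+\Psi_{f^*}(K,M)$ and $\lambda(u)=|u|^2+1/K$.
By \eqref{eq:norm}, $\int\lambda(\sqrt q,\sqrt p)\,d\mu\le3$.
We repeatedly use $1/N\le(\log K)/K\le K^{-1/2}$.

\paragraph{Bias.}
Let $S_1$ and $S_2$ be the two convolutions defining $\Phi_t$.
Write $I-S_1S_2=(I-S_1)+S_1(I-S_2)$ and apply \eqref{eq:diff} and \eqref{eq:jack}. This gives
\begin{equation}\label{eq:bias}
|\Phi(u)-\Phi_t(u)|\le C\Psi\Big(|u|^2+\frac{\log K}{t^2K}\Big)\qquad(t\ge1,\ u\in\R^2).
\end{equation}
On $\R^2$ we have $|\chi|\le1$ and $|1-\chi(u)|\le\min(2,K^{1/2}|u|^2)$. Hence
\[
|\Phi-G|\le|\chi||\Phi-\Phi_\tau|+|1-\chi||\Phi-\Phi_1|\le Cc_0^{-2}\Psi\lambda .
\]
By \eqref{eq:rep} and Lemma~\ref{lem:var}, the bias of \eqref{eq:cram} is at most $Cc_0^{-2}\Psi$.

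\paragraph{Variance of the part $\Phi_1$.}
Let $u\in[0,1]^2$, $h\in\R^2$ and $\varrho=|u|+|h_1|+|h_2|$.
Then $\varrho\le(|u|+N^{-1/2})(1+\|h\|)$.
By \eqref{eq:chain} in each variable and \eqref{eq:bias},
\[
|\Phi_1(u+h)-\Phi_1(u)|\le C\Psi\big(\varrho^2+\varrho\|h\|+K^{-1/2}\big).
\]
So in Lemma~\ref{lem:var} with $t=1$ we have $b\le C\Psi(\sqrt\lambda+N^{-1/2})$.
When $h_1=0$ we may replace $N$ by $M$ in the bound on $\varrho$, so $b'\le C\Psi(\sqrt\lambda+M^{-1/2})$.
Now $\int\min(1,Nq)(\lambda+1/N)\,d\mu\le4$, and the same holds for $(M,p)$.
The variance is therefore at most $C\Psi^2$.

\paragraph{Variance of the part $G-\Phi_1$.}
Since $K^{1/4}\le\sqrt N$, this function satisfies the hypotheses of Lemma~\ref{lem:var} with $t=2\tau$.
From \eqref{eq:bias} and $|u||\chi(u)|\le2K^{-1/4}$ we get
\[
|G-\Phi_1|\le C\Psi K^{-1/4}\sqrt\lambda .
\]
Also $\sqrt{\lambda(u+h)}\le\sqrt{\lambda(u)}\,(1+\sqrt{\log K}\,\|h\|)$.
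Thus $b'\le b\le C\Psi K^{-1/4}\sqrt{\lambda\log K}$, and the variance is at most
\[
Ce^{C\tau^2}\,\Psi^2K^{-1/2}\log K .
\]
These constants do not depend on $c_0$.
Choosing $c_0$ with $Cc_0^2\le1/4$ makes the last expression at most $C\Psi^2$.

Finally, the event $\{N'>N\text{ or }M'>M\}$ has probability at most $2e^{-cN}$, and on it the error is at most $\|f\|$.
By \eqref{eq:par}, it contributes at most $C\Psi^2$ to the mean squared error. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\omega_1=\omega_1(f,N^{-1/2})$.
We use the elementary fact that if two laws of the data have total variation distance at most $1/2$, then for any estimator $\hat D$ and any numbers $d_\pm$,
\begin{equation}\label{eq:lecam}
|d_+-d_-|\le2\big(\E_+|\hat D-d_+|+\E_-|\hat D-d_-|\big).
\end{equation}
Letters charged by only one of the two distributions contribute nothing to the integral in \eqref{eq:rep}.

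\paragraph{Step 1: the first modulus.}
Given $s$ and $h$, put $v=\frac18(1+s^2+Nh^2)^{-1/2}$, $u_-=sv$ and $u_+=(s+h)v$.
On three letters take $P=(v^2,0,1-v^2)$ and $Q_\pm=(u_\pm^2,1-u_\pm^2,0)$.
The squared Hellinger distance between $Q_+$ and $Q_-$ is at most $2h^2v^2\le1/(32N)$, so \eqref{eq:lecam} applies.
The two divergences differ by $v^2|\Delta_hF(s)|$.
Hence $\omega_1\le CR$.

\paragraph{Step 2: two priors.}
Let $T_0=A\sqrt{N\log K}$ for a large absolute constant $A$, and note that $T_0^2\ge A^2K$.
Fix $T\ge T_0$ and $u\in\R^2$ with $|u|^2\le1/(8K)$.

The signed measure $\delta_0-\kappa(y)\,dy$ annihilates polynomials.
Write its Jordan decomposition as $m(\nu_+-\nu_-)$, where $m\ge1$ is an absolute constant and $\nu_\pm$ are probability measures.
The moments of $\nu_+$ and $\nu_-$ are finite and agree.

Let $\ell=K-2$.
Under the prior $\pm$, draw $V_1,\dots,V_\ell$ independently from $\nu_\pm$, and set
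\[
U_i=u_1+V_i/T,\qquad b=1-\ell\,\E U_1^2,\qquad S=b+\sum_iU_i^2 .
\]
The number $b$ is the same for both priors, and $b\ge1/2$ if $A$ is large.
Also $\E S=1$ and $\Var S\le CK(u_1^2T^{-2}+T^{-4})\le C/N$. Define
\[
Q=S^{-1}(U_1^2,\dots,U_\ell^2,\,b,\,0),\qquad P=(u_2^2,\dots,u_2^2,\,0,\,1-\ell u_2^2),
\]
and put $d_\pm=\|f\|+\ell\,\E_\pm\Phi(U_1,u_2)$.

We have $D_f(Q\|P)=\|f\|+\sum_i\Phi(U_i/\sqrt S,u_2)$.
By \eqref{eq:diff}, removing the factor $1/\sqrt S$ changes this by at most
\[
\omega_1\sum_i\big(U_i^2+u_2^2+NU_i^2(S^{-1/2}-1)^2\big)\le\omega_1\big(S+1+N(S-1)^2\big),
\]
which has expectation at most $C\omega_1$.
By \eqref{eq:chain} with $\varrho=(1+|V_i|)/\sqrt K$,
\[
|\Phi(U_i,u_2)-\Phi(u)|\le C\omega_1(1+|V_i|)^2/\sqrt K .
\]
So $\sum_i\Phi(U_i,u_2)$ has variance at most $C\omega_1^2$.
By Step 1, the estimator assumed to exist for this $P$ satisfies
\begin{equation}\label{eq:conc}
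\E_\pm|\hat D-d_\pm|\le R+C\omega_1\le CR .
\end{equation}

\paragraph{Step 3: the priors are indistinguishable.}
Consider conditionally independent Poisson counts with means $20NU_1^2,\dots,20NU_\ell^2$ and $20Nb$.
Their total has conditional mean at least $10N$, so it is less than $N$ with probability at most $0.01$.
Otherwise, listing the letters in random order and keeping the first $N$ gives an i.i.d.\ sample from $Q$.
Under each prior the counts are independent, and the last has the same law under both.
It therefore suffices to show that the two laws of the first count are within $1/(10K)$ in total variation.

For $B\subset\{0,1,\dots\}$, let $\psi(y)=\Prob(\Poi(20Ny^2)\in B)$. This function is entire, and
\[
|\psi(\zeta)|\le\exp\big(20N(|\zeta|^2-\re\zeta^2)\big)=\exp\big(40N(\im\zeta)^2\big).
\]
Cauchy's estimate with radius $\sqrt{j/N}$ gives $\|\psi^{(j)}\|_\infty\le(C\sqrt{jN})^j$ on $\R$.

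If a bounded smooth function $\phi$ has no spectrum in $(-T/6,T/6)$, then $\phi=\phi-\phi*k_{T/12}$.
This gives Bohr's inequality $\|\phi\|_\infty\le C\|\phi'\|_\infty/T$.
Applying it $j$ times to $\psi-\psi*\kappa_T$,
\[
|\E_+\psi(U_1)-\E_-\psi(U_1)|\le\|\psi-\psi*\kappa_T\|_\infty\le C\big(C\sqrt{jN}/T\big)^j .
\]
For $j=\lceil2\log K\rceil$ and $A$ large, this is at most $1/(10K)$, as required.

\paragraph{Step 4: the third modulus.}
Combining \eqref{eq:lecam} and \eqref{eq:conc}, and using $\ell\ge K/3$,
\begin{equation}\label{eq:local}
\Big|\Phi(u)-\int\Phi(u_1+y/T,u_2)\,\kappa(y)\,dy\Big|=\frac m\ell\,|d_+-d_-|\le\frac{CR}K .
\end{equation}
Given any $s\in\R$ and $t>0$, define $v>0$ by $v^{-2}=8K(1+s^2)+T_0^2/t^2$.
Then $u=(sv,v)$ and $T=t/v$ are admissible in Step 2.
For this choice the left side of \eqref{eq:local} equals $v^2|F(s)-F*\kappa_t(s)|$.
With $\eps^2=K/(N\log K)$, we conclude that
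\[
|F(s)-F*\kappa_t(s)|\le CR\big(1+s^2+(\eps t)^{-2}\big)\qquad\text{for all }s\in\R,\ t>0 .
\]
Lemma~\ref{lem:jb}(ii) gives $\omega_3(f,\eps)\le CR$. \qed

\subsection{Proofs of Corollaries~\ref{cor:cons} and \ref{cor:gauss}}\label{app:cor}

The first claim of Corollary~\ref{cor:cons} follows from Theorem~\ref{thm:main}, the general properties in Appendix~\ref{app:mod}, and monotonicity of the risk in $N$ and $M$.
For the second, let $Q=P$ be uniform on $K$ letters, so that the divergence is zero.
The empirical distribution charges at most $N$ letters.
Apply \eqref{eq:diff} in the second variable on these letters, starting from the axis.
It shows that RAM differs from $\|f\|$ by at most $2\omega_1(f^*,\sqrt{N/K})$, which tends to zero.

In Corollary~\ref{cor:gauss}, sufficiency follows from Theorem~\ref{thm:upper}.
For necessity, suppose $N\le As^{-d}/\log(1/s)$ along a subsequence.
Constants may now depend on $f$, $d$ and $A$.
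Restrict the inputs to a grid of spacing $rs$, which has of order $(rs)^{-d}$ points.
By Theorem~\ref{thm:lower}, for fixed $r\ge1$ and small $s$, the risk of estimating the divergence between the two vectors of mixing weights is at least $cr^{-d}$.

If each Gaussian is conditioned on its own grid cell, the divergence between the mixtures equals that discrete divergence.
Conditioning moves each mixture by at most $\eta=Ce^{-r^2/16}$ in Hellinger distance.
Integrating \eqref{eq:diff} shows that it changes $D_f$ by at most $3\omega_1(f,\eta)+3\omega_1(f^*,\eta)\le C\eta^c$.
For large $r$ this is less than half of $cr^{-d}$, so the risk stays bounded away from zero. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

The function $t\mapsto\|(1-t)\rho-t\sigma\|_1$ is convex on $\R$ and equals $|1-2t|$ outside $(0,1)$.
Hence there is a positive measure $\mathfrak m$ on $[0,1]$ with
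\[
\|(1-t)\rho-t\sigma\|_1=\int|t-t'|\,\mathfrak m(dt'),\qquad \int d\mathfrak m=2,\qquad\int t'\,\mathfrak m(dt')=1 .
\]
Put $\varphi(t)=\Phi(\sqrt t,\sqrt{1-t})$.
Then $\varphi(t)=-\int\min(t,\gamma(1-t))f''(d\gamma)$ and $\|f\|=\int\min(1,\gamma)f''(d\gamma)$.
In particular $|\varphi|\le\|f\|$.
By Fubini's theorem, \eqref{eq:ht} becomes
\begin{equation}\label{eq:mrep}
D_f(\rho\|\sigma)=\|f\|+\int\varphi\,d\mathfrak m\ \in[0,\|f\|].
\end{equation}
Form $\tilde\rho$ and $\tilde\sigma$ from the observed matrices with Poisson counts and complex weights, as for $\tilde q$ and $\tilde p$.
We first treat one frequency band.

\begin{lemma}\label{lem:band}
Let $1\le n\le2/\eps$.
Let $H$ be real, even and continuous, with spectrum in $[-n,n]$ and $|H(y)|\le(1+|y|)^{-10}$.
Then there is a function of $(\tilde\rho,\tilde\sigma)$ that estimates $\int H(\sqrt t)\,\mathfrak m(dt)$ with root mean squared error at most $C_\theta n^2\eps^2$.
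\end{lemma}

\begin{proof}
\emph{Step 1: rewriting the target.} Define
\[
\mathcal M(y)=-\frac\rho y+\frac12\,\frac\sigma{1-y}+\frac12\,\frac\sigma{-1-y},\qquad
\Omega(y)=\frac{1-y^2}4\Big(H''(y)-\frac{H'(y)}y\Big).
\]
The function $\Omega$ is entire and even, and vanishes at $0$ and $\pm1$.
The function $\mathcal M$ is odd, and $y(1-y^2)\mathcal M(y)=y^2\sigma-(1-y^2)\rho$.

Let $\psi(t)=H(\sqrt t)$.
On $[0,1]$, $\psi(t')$ differs from $\frac12\int_0^1|t-t'|\psi''(t)\,dt$ by an affine function.
Integrating against $\mathfrak m$ and substituting $t=y^2$ shows that the target is a known constant plus $\int_0^1\Omega(y)\|\mathcal M(y)\|_1\,dy$.

For $|y|>1$ the matrix $\mathcal M(y)$ is semidefinite with known trace.
Write $X_-\succeq0$ for the negative part of a Hermitian matrix $X$.
Using the oddness of $\mathcal M$, the target is therefore a known constant plus $\Lambda(0)$, where
\[
\Lambda(\gamma)=\int_\R\Omega(y)\,\tr(\mathcal M(y)+\gamma I)_-\,dy .
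\]

\emph{Step 2: bias.}
Lemma~\ref{lem:bern} gives, for real $y,\eta$ and $j\le2$,
\begin{equation}\label{eq:Hb}
|H^{(j)}(y+i\eta)|\le Cn^j(1+|y|)^{-10}e^{Cn|\eta|}.
\end{equation}
The integral of $\Omega$ over any real interval is at most $Cn$ in modulus.
Indeed, $|\Omega|\le Cn^2$ on $[-1/n,1/n]$, and outside that interval one integration by parts in each of its two terms gives the bound.

Now $-\Lambda'(\gamma)$ is, for almost every $\gamma$, the integral of $\Omega(y)$ times the number of negative eigenvalues of $\mathcal M(y)+\gamma I$.
This number lies in $[0,d]$.
It is monotone on each of the four intervals of $\R\setminus\{0,\pm1\}$, because $\mathcal M'\succeq0$ there.
Hence $\Lambda$ is $Cdn$-Lipschitz.

Put $T=c_1\sqrt{N\log d}$, with $c_1\in(0,1)$ to be chosen, and set $\gamma_0=n/T^2$ and $\Lambda_*=\int\Lambda(\gamma_0x)\kappa(x)\,dx$. Then
\begin{equation}\label{eq:mbias}
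|\Lambda_*-\Lambda(0)|\le Cdn^2/T^2=Cc_1^{-2}n^2\eps^2 .
\end{equation}

\emph{Step 3: an entire extension.}
Call a pair $(\rho',\sigma')$ of complex matrices \emph{$\xi$-close} if for every unit vector $v$,
\[
|v^*(\rho'-\rho)v|\le\xi\sqrt{v^*\rho v}+\xi^2,
\]
and the same holds for $\sigma'$ and $\sigma$.
Every bounded set of pairs is $\xi$-close for some $\xi$.

Let $X=\mathcal M_{\rho',\sigma'}(y)+\gamma_0xI$, where $\eta=\im y>0$.
Fix a unit vector $v$.
Consider a pole $a\in\{0,\pm1\}$, let $r=|y-a|\ge\eta$, and let $b$ be the corresponding value $v^*\rho v$ or $v^*\sigma v$.
Apart from its coefficient $1$ or $\frac12$, this pole contributes to $\im v^*Xv$ at least
\[
\frac{\eta b}{r^2}-\frac{\xi\sqrt b+\xi^2}r\ge-\frac{5\xi^2}{4\eta}.
\]
The coefficients sum to $2$.
So if $L>0$, $L\ge3T\xi$, $\im y\ge L/n$ and $\im x\ge L$, then
\begin{equation}\label{eq:diss}
\im X:=(X-X^*)/2i\ \succeq\ \tfrac12\gamma_0L\,I .
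\end{equation}
The principal logarithm of $X$ is then defined. Set
\[
\mathcal F(\rho',\sigma')=\int_{\im x=L}\int_{\im y=L/n}\Omega(y)\,\kappa(x)\,\tr(X\log X-X)\,dy\,dx .
\]
The integral converges by \eqref{eq:Hb} and the Paley-Wiener bound on $\kappa$.
By Cauchy's theorem it takes the same value for all admissible $L$.
Taking $L$ large shows that $\mathcal F$ is entire and does not depend on the unknown pair $(\rho,\sigma)$.

At $(\rho,\sigma)$ itself every $L>0$ is admissible, and we let $L\to0$.
The function $\zeta\log\zeta-\zeta$ is continuous on the closed upper half-plane, is $O(1+|\zeta|^{3/2})$ there, and has imaginary part $-\pi\max(-\zeta,0)$ on $\R$.
Because $\Omega$ vanishes at each pole $a$, the integrand near $a$ is dominated by $|\re y-a|^{-1/2}$ times an integrable function of $\re x$.
Dominated convergence gives
\[
\im\mathcal F(\rho,\sigma)=-\pi\Lambda_* .
\]

\emph{Step 4: the derivative.}
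Suppose $\im X\succeq aI$ with $a>0$.
Then $\|(sI-iX)^{-1}\|\le1/(s+a)$ for $s\ge0$, and the formula
\[
\log(-iX)=\int_0^\infty\big[(1+s)^{-1}I-(sI-iX)^{-1}\big]\,ds
\]
gives $\|\log X\|\le C\log(2+\|X\|+1/a)$.

For a $\xi$-close pair take $L=1+3T\xi$.
On the contours, $\|X\|\le Cn(1+\xi)^2+\gamma_0|x|$.
The quantities $n$, $\gamma_0$ and $1/\gamma_0$ are bounded by fixed powers of $d$, up to factors depending on $c_1$.
Moreover, \eqref{eq:Hb} gives $\int|\Omega(y)|\,|y-a|^{-1}|dy|\le Cn^2\log(2n)\,e^{CL}$ for each pole $a$.
The derivative of $\tr(X\log X-X)$ in a direction $E$ is $\tr(E\log X)$.
Using \eqref{eq:diss}, the derivative of $\mathcal F$ in either argument therefore satisfies
\begin{equation}\label{eq:grad}
|D\mathcal F[E]|\le C(c_1)\,n^2(\log d)^2\,e^{CT\xi}\,\|E\|_1 ,
\end{equation}
where the constant in the exponent is absolute.
In particular, $\mathcal F$ has at most exponential growth.
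By Proposition~\ref{prop:unb}, $-\im\mathcal F(\tilde\rho,\tilde\sigma)/\pi$ is an unbiased estimator of $\Lambda_*$.

\emph{Step 5: variance.}
The matrix Bernstein inequality \cite[Theorem~6.1.1]{tropp} applies to independent centred $d\times d$ matrices $S_i$ with $\|S_i\|\le R_0$ and $\|\sum\E S_iS_i^*\|,\|\sum\E S_i^*S_i\|\le V_0$. It states that
\[
\Prob\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2V_0+2R_0t/3}\Big).
\]
It extends to centred compound Poisson sums by passing to the limit from binomial counts.

Fix $s>0$.
Let $r$ range over $s,2s,4s,\dots$, up to the first value that is at least $1$, and put $Z_r=(\rho+r^2I)^{-1/2}$.
For an observed matrix $A$ we have $0\preceq Z_rAZ_r\preceq r^{-2}I$ and $\E Z_rAZ_r\preceq I$.
So the inequality applies to $Z_r(\tilde\rho-\rho)Z_r$ with $R_0,V_0\le C/(Nr^2)$.
It gives
\[
\|Z_r(\tilde\rho-\rho)Z_r\|\le s/(8r)
\]
except with probability $2de^{-cNs^2}$.

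Suppose this holds for all these $r$.
Given a unit vector $v$, put $b=v^*\rho v$ and choose $r$ between $\max(\sqrt b,s)$ and twice that value. Then
\[
|v^*(\tilde\rho-\rho)v|\le\frac s{8r}(b+r^2)\le s\sqrt b+s^2 .
\]
The same argument applies to $\tilde\sigma$.
Thus the least $\xi$ for which $(\tilde\rho,\tilde\sigma)$ is $\xi$-close satisfies $\Prob(\xi>s)\le Cd^2e^{-cNs^2}$ for $s\ge N^{-1/2}$.
Integrating this tail gives $\E e^{CT(\xi+2/\sqrt N)}\le C'd^{C'c_1}$.

Adding one weighted observation moves $\tilde\rho$ or $\tilde\sigma$ by $4/N$ in trace norm, along a segment of $(\xi+2/\sqrt N)$-close pairs.
Choose $c_1$ small in terms of $\theta$.
Then \eqref{eq:grad} and the Poincar\'e inequality bound the standard deviation of $\mathcal F(\tilde\rho,\tilde\sigma)$ by
\[
C_\theta\,n^2(\log d)^2\,d^{\theta/4}N^{-1/2}\le C_\theta\,n^2\eps^2 ,
\]
since $\eps^2\sqrt N\ge d^{\theta/2}/\log d$.
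Together with \eqref{eq:mbias}, this proves the lemma.
\end{proof}

It remains to decompose $\varphi$ into bands.
Fix a smooth function $\vartheta$ on $\R$ with $\vartheta(t)+\vartheta(1-t)=1$ and $\vartheta(t)=0$ for $t\ge2/3$.
Exchanging $\rho$ with $\sigma$ and $f$ with $f^*$ reflects both $\mathfrak m$ and $\varphi$ about $1/2$.
By \eqref{eq:mrep}, it therefore suffices to estimate $\int\vartheta\varphi\,d\mathfrak m=\int h(\sqrt t)\,\mathfrak m(dt)$, where
\[
h(y)=\vartheta(y^2)(1-y^2)\,F\big(y/\sqrt{1-y^2}\big)\quad\text{for }y^2\le2/3,\qquad h(y)=0\quad\text{otherwise}.
\]

For $n\ge1$ put $e_n=\omega_3(f,1/n)+\|f\|n^{-3}$.
Lemma~\ref{lem:jb} with $\delta=1/n$ gives $|F-F_n|\le Ce_n$ and $|F_n'''|\le Cn^3e_n$ on $[-2,2]$.
Also $|F_n|\le C\|f\|$ there, so the first and second derivatives of $F_n$ are at most $Cn^3e_n$ as well.
Thus $h$ is the sum of a function bounded by $Ce_n$ and a function whose third derivative is bounded by $Cn^3e_n$.
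By \eqref{eq:jack},
\[
\|h-h*\kappa_n\|_\infty\le Ce_n .
\]

Let $H_0=h*\kappa_1$ and $H_j=h*(\kappa_{2^j}-\kappa_{2^{j-1}})$ for $1\le j\le J$.
We have $|H_j(y)|\le Ce_{2^j}(1+|y|)^{-10}$.
For $|y|\le2$ this follows from the last display, $e_n\le8e_{2n}$ and $|h|\le C\|f\|$.
For $|y|>2$ it follows from the support of $h$ and the rapid decay of $\kappa$.

Apply Lemma~\ref{lem:band} to each rescaled $H_j$ and add the estimates.
The root mean squared error is at most
\[
Ce_{2^J}+C_\theta\,\eps^2\sum_{j=0}^J4^je_{2^j}.
\]
Since $4^J\eps^2\ge1$, this is at most the claimed bound.
If a Poisson count exceeds $N$ we output zero, which adds at most $C\|f\|e^{-cN}\le C\|f\|\eps^2$. \qed

\end{document}
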